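\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\Y{\mathbb{Y}}
\def\St{\mathbb{S}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\U{\mathcal{U}}
\def\al{\alpha}
\def\ee{\varepsilon}
\def\bw{\mathbf{w}}
\def\ba{\mathbf{a}}
\def\so{\mathsf{o}}
\def\sg{\mathsf{g}}
\def\sbb{\mathsf{b}}
\def\sG{\mathsf{G}}
\def\sB{\mathsf{B}}

\begin{document}

\title[Limit Sets of Relative Values for Finite POMDPs]{Average-Cost POMDPs with Finite State, Action, and Observation Sets: Limit Sets of Relative Values and Undecidability of Their Convergence}
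\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how solutions of average-cost optimality equations, obtained as limits of discounted relative values, depend on the sequence of discount factors. It considers partially observable Markov decision processes (POMDPs) with finite state, action, and observation sets and bounded relative values. The sets of limit values at $k$ beliefs that occur in this class are exactly the nonempty compact connected subsets of $[0,\infty)^k.$ For rational data these sets are also characterized, and deciding whether the limit is independent of the sequence is $\Pi^0_3$-complete. Dependence on the sequence occurs already with two states, two actions, and two observations.
\end{abstract}

\maketitle

\section{Introduction}

This paper shows that the relative value functions produced by the vanishing discount method can depend on the sequence of discount factors in an essentially arbitrary way, even for models specified by finitely many numbers. For Markov decision processes (MDPs) with Borel state spaces, this method was developed by Sch\"al~\cite{Sch}, Feinberg et al.~\cite{FKZ,FKL}, and others. Feinberg, Kasyanov, and Paliichuk~\cite{FKP} proved that its hypotheses are needed only along one sequence $\al_n\uparrow1.$ Under continuity assumptions on the model, their Assumption~$\underline{\rm B}_{\{\al_n\}}$ gives a solution $u$ of an optimality inequality, and $u$ solves the optimality equation if Assumption~${\rm LEC}_{\{\al_n\}}$ also holds. After \cite[Theorem~3.2]{FKP} they ask when two sequences lead to the same function $u.$

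For MDPs with finite state and action sets, discounted values are rational functions of the discount factor near 1 by Blackwell~\cite{Bl}, and so bounded relative values converge. Davini et al.~\cite{DFIZ} proved convergence for deterministic problems on a compact space in which every transition is allowed and the cost is continuous. In the opposite direction, \cite[Example~4.1]{FK} has relative values that are bounded along one sequence and unbounded along another. If infinitely many costs can be chosen freely, oscillations can be written into the data.

Finite POMDPs do not have this freedom, and they are a natural class for the results of \cite{FKP}. Their relative values are concave functions on a simplex. Once these functions are bounded, every sequence of discount factors has a subsequence satisfying ${\rm LEC}_{\{\al_n\}}.$ Conditions for boundedness and the resulting optimality equations are given by Platzman~\cite{Pl}, Hsu et al.~\cite{HCA}, and recently Hsu~\cite{Hsu}. Rosenberg et al.~\cite{RSV} proved that the normalized discounted values of every finite POMDP converge. The closest earlier example is due to Ziliotto~\cite{Zi}, who showed that normalized values can oscillate in a finite model with hidden states and \emph{two} players. We do not know of an earlier finite POMDP whose relative values are bounded and do not converge.

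In this paper we prove that the bounded relative values of a finite POMDP at $k$ states can follow any bounded uniformly continuous curve in $[0,\infty)^k$ on an explicit slow time scale (Theorem~\ref{thm:curve}). Two actions and $O(k)$ hidden states suffice for all curves. This gives exact descriptions of the possible sets of limits for real data (Corollary~\ref{cor:real}) and for rational data (Theorem~\ref{thm:rational}). Thus the dependence on the sequence in \cite[Theorems~3.2, 3.3, 3.8, and 3.10]{FKP} cannot be removed, even with a compact state space, two actions, affine costs, and uniformly bounded relative values. Theorem~\ref{thm:complete} is a lower bound on any complete answer to the question in \cite{FKP}. For rational finite POMDPs, independence of the sequence is $\Pi^0_3$-complete, so no equivalent arithmetical criterion has fewer quantifier alternations than the Cauchy criterion.

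Our constructions use several known ideas. The trade-off between a waiting time and a hidden risk comes from \cite{Zi}. Checking counter machines by probabilistic automata goes back to Freivalds~\cite{Fr} and Condon and Lipton~\cite{CL}, and Madani et al.~\cite{MHC} applied it to POMDPs. Theorem~\ref{thm:rational}, and the deduction of undecidability from it, are modeled on results for cellular automata by Hellouin de Menibus and Sablik~\cite{HS} and for zero-temperature limits of lattice models by Gayral et al.~\cite{GST}. The main new step is Lemma~\ref{lem:pomdp}. It gives a POMDP whose relative values stay bounded on the whole simplex and which, at discount factor $\al,$ reads off the minimum of a weighted automaton over words of length about $\ln\frac1{1-\al},$ provided this minimum varies slowly.

\section{Preliminaries}

A \emph{finite POMDP} consists of finite sets $\St,$ $\A,$ and $\Y$ of hidden states, actions, and observations, real costs $C(s,a),$ and probabilities $P(s',y|s,a)$ that action $a$ in state $s$ leads to state $s'$ and observation $y.$ Policies choose actions on the basis of the initial distribution and of past actions and observations. The POMDP is \emph{rational} if $C$ and $P$ take rational values.

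As usual, we identify the POMDP with the MDP whose state space $\X$ is the simplex of probability distributions (beliefs) on $\St.$ Its cost is $c(x,a)=\sum_s x(s)C(s,a),$ and its transition probability $q(\,\cdot\,|x,a)$ is the finitely supported law of the posterior distribution. Hidden states are identified with the vertices of $\X.$ Since $\X$ is compact, $\A$ is finite, $c$ is continuous, and $q$ is weakly continuous, both continuity Assumptions W* and S* of \cite{FKP} hold.

For $\al\in[0,1)$ let
\[
v_\al(x):=\inf_\pi\E^\pi_x\sum_{t=0}^\infty\al^tC(s_t,a_t),\qquad m_\al:=\min_{x\in\X}v_\al(x),\qquad u_\al:=v_\al-m_\al .
\]
The infimum can be taken over nonrandomized policies that use only past observations. Therefore $v_\al$ is concave, $m_\al$ is attained at a vertex, and
\begin{equation}\label{eq:lip}
|v_\al(x)-v_{\al'}(x)|\le\max|C|\cdot\Big|\frac1{1-\al}-\frac1{1-\al'}\Big| .
\end{equation}
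For a rational POMDP and rational $\al$ and $x,$ value iteration computes $u_\al(x)$ to any prescribed accuracy.

The minimal average cost $w^*$ is finite, so the remaining assumptions in \cite{FKP} read as follows.

\smallskip\noindent
\textbf{Assumption B.} $\sup_{\al\in[0,1)}u_\al(x)<\infty$ for all $x\in\X.$

\smallskip\noindent
\textbf{Assumption $\underline{\rm B}_{\{\al_n\}}$.} $\liminf_{n\to\infty}u_{\al_n}(x)<\infty$ for all $x\in\X.$

\smallskip\noindent
\textbf{Assumption ${\rm LEC}_{\{\al_n\}}$.} (i) The functions $u_{\al_n}$ are lower semi-equicontinuous: for every $x$ and $\ee>0$ there is a neighborhood of $x$ on which $u_{\al_n}>u_{\al_n}(x)-\ee$ for all $n.$ (ii) They converge pointwise. (iii) For every $x$ and $a,$ a tail of this sequence is uniformly integrable with respect to $q(\,\cdot\,|x,a).$

\smallskip
For a sequence $\al_n\uparrow1,$ the function considered in \cite[Theorem~3.2]{FKP} is
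\begin{equation}\label{eq:u}
u(x):=\liminf_{n\to\infty,\;x'\to x}u_{\al_n}(x'),\qquad x\in\X.
\end{equation}
By \cite[Theorem~3.8]{FKP}, under Assumptions W*, $\underline{\rm B}_{\{\al_n\}},$ and ${\rm LEC}_{\{\al_n\}},$ the pointwise limit $u$ of $u_{\al_n}$ solves the average-cost optimality equation (ACOE)
\begin{equation}\label{eq:acoe}
w^*+u(x)=\min_{a\in\A}\Big[c(x,a)+\int_\X u(x')q(dx'|x,a)\Big],\qquad x\in\X.
\end{equation}
The following lemma is essentially known; compare \cite{Pl,FAM,HCA}.

\begin{lemma}\label{lem:basic}
Let a finite POMDP satisfy Assumption~$\underline{\rm B}_{\{\al_n\}}$ for some sequence $\al_n\uparrow1.$ Then $\sup_{\al,x}u_\al(x)<\infty.$ In addition, for every sequence $\al_n\uparrow1,$ the function \eqref{eq:u} equals $\liminf_n u_{\al_n},$ some subsequence satisfies Assumption~{\rm LEC}, and $u_{\al_n}$ converges pointwise if it converges at all rational beliefs.
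\end{lemma}

\begin{proof}
If $h\ge0$ is concave on $\X$ and $x'\ge(1-\ee)x$ coordinatewise, then $h(x')\ge(1-\ee)h(x).$ Such beliefs $x'$ form a neighborhood of $x.$ Hence \eqref{eq:u} equals the pointwise lower limit, and a uniformly bounded sequence of nonnegative concave functions is lower semi-equicontinuous. There is a rational $x'$ for which both $x'\ge(1-\ee)x$ and $x\ge(1-\ee)x'.$ So such a sequence converges everywhere if it converges at rational beliefs, and by diagonalization it has a pointwise convergent subsequence.

It remains to prove uniform boundedness. For the barycenter $\bar x,$ the first inequality gives $\sup h\le|\St|h(\bar x).$ Thus the given sequence has a uniformly bounded subsequence satisfying LEC, and \eqref{eq:acoe} has a solution with $0\le u\le D<\infty.$ The discounted Bellman operator does not increase $u+w^*/(1-\al)$ and does not decrease $u-D+w^*/(1-\al).$ So $v_\al$ lies between these two functions, and $u_\al\le2D.$
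\end{proof}

For a finite POMDP satisfying Assumption~B, let $\U$ be the set of all pointwise limits of sequences $u_{\al_n}$ with $\al_n\uparrow1.$ These are exactly the solutions of ACOE~\eqref{eq:acoe} provided by \cite[Theorem~3.8]{FKP}. By Lemma~\ref{lem:basic}, the function \eqref{eq:u} is the same for all sequences if and only if $\U$ is a singleton, and this holds if and only if $\lim_{\al\uparrow1}u_\al(x)$ exists for all rational $x.$ By the same lemma,
\[
\U(x_1,\dots,x_k):=\{(u(x_1),\dots,u(x_k)):u\in\U\}
\]
is the set of limit points of $(u_\al(x_1),\dots,u_\al(x_k))$ as $\al\uparrow1.$

We also need three notions from the theory of computation. A \emph{series} over a finite alphabet $\Sigma$ is a function on words of the form
\begin{equation}\label{eq:series}
\beta(\sigma_1\dots\sigma_n)=\iota M_{\sigma_1}\cdots M_{\sigma_n}\eta,
\end{equation}
where the row vector $\iota,$ the $J\times J$ matrices $M_\sigma,$ and the column vector $\eta$ have nonnegative entries, called weights. Equivalently, $\beta(\bw)$ is the total weight of the paths reading $\bw$ in a finite automaton, where weights multiply along a path. Nonnegative constants and indicators of regular languages are series. Sums and pointwise products of series are series, by direct sums and Kronecker products; see \cite{BR}.

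A \emph{counter machine} has a finite set $E$ of control states and $d$ nonnegative integer counters, initially zero. At each step, the control state and the set of counters equal to zero determine the next control state and an increment in $\{-1,0,1\}$ for each counter. Our machines never halt, and they visit a distinguished \emph{print state} at infinitely many times $1\le t_1<t_2<\cdots.$ Let $r(t)=(r_1(t),\dots,r_d(t))$ be the counters at time $t,$ so $r_j(t)\le t.$ From a program for a computable sequence of nonnegative integer vectors of fixed dimension, one can construct a machine whose first counters contain the $m$th vector at time $t_m$; see Minsky~\cite{Mi}.

A set of integers is $\Pi^0_3$ if it is defined by a formula $\forall\exists\forall R$ with a decidable predicate $R.$ It is \emph{$\Pi^0_3$-complete} if, in addition, every $\Pi^0_3$ set is its preimage under a computable map. Such a set is undecidable, and it is not definable by any formula $\exists\forall\exists R$; see \cite{So}.

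\section{Main Results}

We first state the results, then give two constructions, and then combine them in the proofs. In all POMDPs constructed for Theorems~\ref{thm:curve}, \ref{thm:rational}, and \ref{thm:complete}, the observation is a deterministic function of the new hidden state.

\begin{theorem}\label{thm:curve}
There is an absolute constant $N_0$ with the following property. For every $k\ge1$ and every bounded uniformly continuous function $\gamma:[0,\infty)\to[0,\infty)^k,$ there is a finite POMDP with at most $N_0k$ hidden states, two actions, and $k+1$ observations that satisfies Assumption~B and has hidden states $s^1,\dots,s^k$ such that
\begin{equation}\label{eq:curve}
u_\al(s^i)=\gamma_i\Big(\sqrt{\ln\ln\tfrac1{1-\al}}\,\Big)+o(1)\quad\text{as }\al\uparrow1,\qquad i=1,\dots,k.
\end{equation}
In addition, each function $u\in\U$ is determined by $u(s^1),\dots,u(s^k).$
\end{theorem}

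We do not claim that the time scale in \eqref{eq:curve} is the fastest possible. The resulting description of limit sets, however, is exact.

\begin{corollary}\label{cor:real}
A set $K\subset\R^k$ equals $\U(x_1,\dots,x_k)$ for some finite POMDP satisfying Assumption~B and some beliefs $x_1,\dots,x_k$ if and only if $K$ is a nonempty compact connected subset of $[0,\infty)^k.$
\end{corollary}

There are only countably many rational POMDPs. The following theorem shows that computability is the only additional restriction for them.

\begin{theorem}\label{thm:rational}
A set $K\subset\R^k$ equals $\U(x_1,\dots,x_k)$ for some rational finite POMDP satisfying Assumption~B and some rational beliefs $x_1,\dots,x_k$ if and only if $K$ is the set of limit points of a bounded computable sequence of rational vectors $z_m\in[0,\infty)^k$ with $|z_{m+1}-z_m|\to0.$
\end{theorem}

\begin{theorem}\label{thm:complete}
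The set of rational finite POMDPs that satisfy Assumption~B and have the same function \eqref{eq:u} for all sequences $\al_n\uparrow1$ is $\Pi^0_3$-complete. The reduction proving hardness produces only POMDPs with two actions, two observations, and $\sup_{\al,x}u_\al(x)\le5.$
\end{theorem}

The first construction turns series into a POMDP. Let $\beta$ be a series \eqref{eq:series}, and let $\Gamma:=\Sigma\times\{1,2,\frac13\}.$ For a word $\bw$ over $\Gamma,$ let $\beta(\bw)$ be the value of $\beta$ on the first components of its letters, and let $\kappa(\bw)$ be the product of the second components. Choose the least $L$ with $2^{L-1}\ge|\Gamma|,$ and fix a map from the binary strings of length $L$ ending in 0 onto $\Gamma.$ Binary strings of length $L$ ending in 1 are called \emph{stop strings}.

The action set is $\{0,1\}.$ The \emph{block} of $\beta$ consists of three hidden states $\so,\sg,\sbb$ and all pairs $(j,\ba),$ where $j\in\{0,1,\dots,J,\dagger\}$ and $\ba$ is a possibly empty binary string of length less than $L.$ In the states $\sg$ and $\sbb,$ action 0 keeps the state unchanged, and action 1 leads to $\so.$ In every other state a fair coin is tossed. On tails the next state is $\so.$ On heads it is drawn as follows, where $a$ is the action used.
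\begin{itemize}
\item[(a)] From $\so$ the process moves to $(0,\emptyset)$ with probability $\rho,$ to $(j,\emptyset)$ with probability $\rho^2\iota_j$ for $1\le j\le J,$ and otherwise to $(\dagger,\emptyset).$
\item[(b)] If the string $\ba a$ is shorter than $L,$ it moves from $(j,\ba)$ to $(j,\ba a).$
\item[(c)] If $\ba a$ encodes $(\sigma,\kappa)\in\Gamma,$ it moves from $(0,\ba)$ to $(0,\emptyset)$ with probability $2^L\rho\kappa,$ and from $(j,\ba)$ to $(j',\emptyset)$ with probability $2^L\rho^2\kappa^2M_\sigma(j,j')$ for $1\le j,j'\le J.$ In all remaining cases it moves to $(\dagger,\emptyset).$
\item[(d)] If $\ba a$ is a stop string, it moves from $(0,\ba)$ to $\sg$ with probability $2^{L+1}\rho,$ and from $(j,\ba)$ to $\sbb$ with probability $2^{L+1}\rho^2\eta_j$ for $1\le j\le J.$ In all remaining cases it moves to $\so.$
\end{itemize}
Here $\rho\in(0,\frac14]$ is a rational number so small that these rules define probability distributions.

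For series $\beta_1,\dots,\beta_k,$ take the disjoint union of their blocks, with states $\so_i,\sg_i,\sbb_i,$ and put $\sG:=\{\sg_1,\dots,\sg_k\}$ and $\sB:=\{\sbb_1,\dots,\sbb_k\}.$ The observation is $i$ if the new state is $\so_i,$ and it is 0 otherwise. The cost is
\begin{equation}\label{eq:cost}
C(s,a):=\mathbf I_\sG(s)-P(\sG|s,a)+P(\sB|s,a),
\end{equation}
where $P(\,\cdot\,|s,a)$ is the law of the next hidden state. Finally, add hidden states $s^0,s^1,\dots,s^k.$ Under both actions, $s^0$ leads to $\sg_1$ at cost $-\frac32,$ and $s^i$ leads to $\so_i$ at cost $-1$ for $i\ge1.$ Denote this POMDP by $\mathcal P(\beta_1,\dots,\beta_k).$

Informally, the decision-maker receives one unit on entering $\sg$ and returns it on leaving. Staying is free in $\sg$ and costly in $\sbb,$ and these two states cannot be distinguished. Spelling a longer word before stopping makes $\sbb$ less likely relative to $\sg,$ but it requires more attempts. The outcome of this trade-off is described by
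\[
\Psi(b):=\max_{z>0}\frac{z(1-bz)}{2+z},\qquad b>0.
\]
For $y\in(0,1),$ the inequality $\Psi(b)\ge y$ means that $bz^2-(1-y)z+2y\le0$ for some $z>0.$ Hence $\Psi$ is the inverse of the decreasing homeomorphism
\[
\Phi(y):=\frac{(1-y)^2}{8y}
\]
from $(0,1)$ onto $(0,\infty),$ and the maximum is attained at $z(b):=(1-\Psi(b))/(2b).$ Note that $\Phi(\frac12)=\frac1{16}$ and $\Phi(\frac14)=\frac9{32}.$ We write $\lambda:=1-\al$ and $n_\al:=\lceil\ln(1/\lambda)\rceil.$

\begin{lemma}\label{lem:pomdp}
Let $\beta_1,\dots,\beta_k$ be series with values at least $\frac1{16}.$ Suppose that the sequences $\mu_i(n):=\min_{|\bw|=n}\beta_i(\bw)$ are bounded and
\begin{equation}\label{eq:slow}
\lim_{n\to\infty}\ \max_{n\le n'\le Dn}|\mu_i(n')-\mu_i(n)|=0\qquad\text{for every }D>1.
\end{equation}
Then $\mathcal P(\beta_1,\dots,\beta_k)$ has the following properties:
\begin{itemize}
\item[(i)] $u_\al(x)\le5$ for all $\al$ and $x$;
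\item[(ii)] $u_\al(s^i)=\frac12-\Psi(\mu_i(n_\al))+o(1)$ as $\al\uparrow1,$ for $i=1,\dots,k$;
\item[(iii)] each $u\in\U$ is determined by $u(s^1),\dots,u(s^k).$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\X_0$ be the set of beliefs concentrated on the blocks. All beliefs after the first step belong to $\X_0.$ For $x\in\X_0,$ summation by parts in \eqref{eq:cost} gives $v_\al(x)=x(\sG)-V_\al(x),$ where
\[
V_\al(x):=\sup_\pi\E_x^\pi\sum_{t=0}^\infty\al^th_\al(s_{t+1}),\qquad h_\al:=\lambda\mathbf I_\sG-\mathbf I_\sB .
\]
Clearly $V_\al\le1.$ Using action 0 forever shows that $V_\al(\sg_i)=1$ and $V_\al(\so_i)\ge0.$ If action 1 is used until the first nonzero observation and action 0 afterwards, then $\sB$ is visited at most once, so $V_\al\ge-1.$ Thus $-1\le v_\al\le2$ on $\X_0,$ and $v_\al\le3$ on $\X$ because $C\le1.$ Moreover,
\begin{equation}\label{eq:entry}
v_\al(s^0)=-\tfrac32,\qquad v_\al(s^i)=-1-\al V_\al(\so_i),\quad i=1,\dots,k.
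\end{equation}
Since $m_\al$ is attained at a vertex, $m_\al\ge-2,$ and (i) follows.

(ii) Let $\tau\ge1$ be the time of the first nonzero observation. Until time $\tau,$ a nonrandomized policy follows a fixed binary sequence $\ba=(a_0,a_1,\dots),$ and at time $\tau$ the hidden state is known. Therefore, for $x\in\X_0,$
\begin{equation}\label{eq:renewal}
V_\al(x)=\sup_\ba F_\al(x,\ba),\qquad F_\al(x,\ba):=\E_x^\ba\Big[\sum_{t<\tau}\al^th_\al(s_{t+1})+\al^\tau V_\al(s_\tau)\Big],
\end{equation}
where the last term is zero if $\tau=\infty.$ Fix a block, omit its index, and take $x=\so.$ Since $\lambda\le1-\E^\ba_\so\al^\tau\le1,$ equality \eqref{eq:renewal} gives
\begin{equation}\label{eq:ratio}
V_\al(\so)=\sup_\ba\frac{\E_\so^\ba\sum_{t<\tau}\al^th_\al(s_{t+1})}{1-\E_\so^\ba\al^\tau}.
\end{equation}

Split $a_1,a_2,\dots$ into strings of length $L.$ If none of them is a stop string, the numerator in \eqref{eq:ratio} is zero. Otherwise, the strings before the first stop string encode a word $\bw\in\Gamma^n,$ $n\ge0.$ Put
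\[
N:=1+L(n+1),\qquad T:=\sum_{t=0}^{N-1}(\al/2)^t,\qquad g:=\rho^{n+2}\kappa(\bw).
\]
Then $\Pb(\tau>t)=2^{-t}$ for $t<N.$ The powers of 2 in rules (c) and (d) cancel the probability $2^{-N}$ of $N$ heads, so
\[
\Pb(\tau>N,\ s_N=\sg)=g,\qquad\Pb(\tau>N,\ s_N=\sbb)=\beta(\bw)g^2,
\]
and $\tau\le N$ in all other cases. Let the stop string be followed by exactly $j\le\infty$ consecutive zeros, and put $\zeta:=\al^{N-1}(1-\al^{j+1}).$ Since $1-\E\al^\tau=\lambda\sum_t\al^t\Pb(\tau>t),$ the ratio in \eqref{eq:ratio} equals
\[
\frac{\zeta\,(g-\beta(\bw)g^2/\lambda)}{\lambda T+\al\zeta\,(g+\beta(\bw)g^2)}.
\]
If it is positive, it increases in $\zeta,$ and $j=\infty$ is best. With $z:=g/\lambda$ we obtain
\begin{equation}\label{eq:H}
V_\al(\so)=\max\Big\{0,\ \sup_\bw H_\al(\bw)\Big\},\qquad H_\al(\bw):=\frac{\al^{N-1}z\,(1-\beta(\bw)z)}{T+\al^Nz\,(1+\lambda\beta(\bw)z)}.
\end{equation}
If $\al\uparrow1$ and $n/n_\al$ stays between two positive constants, then, uniformly in such $n,$
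\begin{equation}\label{eq:range}
\al^N\to1,\qquad T\to2,\qquad\mu(n)-\mu(n_\al)\to0,
\end{equation}
where the last relation follows from \eqref{eq:slow}.

For a lower bound, choose $n$ with $\rho<\rho^{n+2}/\lambda\le1,$ and choose the first components of $\bw\in\Gamma^n$ so that $\beta(\bw)=\mu(n).$ The second components can give $\kappa(\bw)$ any value $2^p3^{-p'}$ with integers $p,p'\ge0$ and $p+p'\le n.$ Since $\ln2/\ln3$ is irrational, these values become dense in every compact subinterval of $(0,\infty)$ as $n\to\infty.$ The numbers $z(\mu(n))$ stay in such a subinterval, so we can achieve $z=z(\mu(n))+o(1).$ By \eqref{eq:H} and \eqref{eq:range},
\[
V_\al(\so)\ge\Psi(\mu(n_\al))+o(1).
\]

In particular, there is $\ee>0$ such that, for $\al$ close to 1, only words with $H_\al(\bw)\ge\ee$ matter in \eqref{eq:H}. For these words $\beta(\bw)z<1,$ and $z\ge\ee$ because $T\ge1.$ Thus $\ee\le z\le16.$ Since $\rho^2(\rho/3)^n\le\lambda z\le2^{-n},$ the ratio $n/n_\al$ stays between two positive constants. By \eqref{eq:range}, uniformly in these words,
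\[
H_\al(\bw)=\frac{z(1-\beta(\bw)z)}{2+z}+o(1)\le\Psi(\mu(n))+o(1)=\Psi(\mu(n_\al))+o(1).
\]
Hence $V_\al(\so_i)=\Psi(\mu_i(n_\al))+o(1)$ for every $i.$ Since $\Psi(\mu_i(n_\al))\le\Psi(\frac1{16})=\frac12,$ formula \eqref{eq:entry} implies
\begin{equation}\label{eq:m}
m_\al\to-\tfrac32,\qquad u_\al(s^i)=\tfrac12-V_\al(\so_i)+o(1).
\end{equation}
This proves (ii).

(iii) Fix $x\in\X_0,$ $\al\in(0,1),$ a sequence $\ba,$ and $n\ge1.$ Let $\ba^0$ and $\ba^1$ be obtained by replacing all of $a_n,a_{n+1},\dots$ with zeros and with ones, respectively. We claim that
\begin{equation}\label{eq:trunc}
F_\al(x,\ba)\le\max\{F_\al(x,\ba^0),F_\al(x,\ba^1)\}+3\cdot2^{-n}.
\end{equation}
The three sequences give the same law of $(s_0,\dots,s_n).$ So it suffices to compare the remaining rewards on the event $\{\tau>n\}.$ Let $j\le\infty$ be the number of consecutive zeros in $\ba$ starting from $a_n.$ If $s_n\in\{\sg_i,\sbb_i\},$ the remaining reward under $\ba,$ discounted to time $n,$ is
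\[
(1-\al^j)\,h_\al(s_n)/\lambda+\al^j\,\al V_\al(\so_i).
\]
This is a convex combination of the remaining rewards under $\ba^0$ and $\ba^1,$ with coefficients independent of $s_n.$ The event $\{\tau>n,\ s_n\notin\sG\cup\sB\}$ requires $n$ heads, so its probability is at most $2^{-n}.$ On this event the remaining reward is at most 2 under $\ba$ and at least $-1$ under $\ba^0$ and $\ba^1.$ This proves \eqref{eq:trunc}.

Now let $u_{\al_l}\to u\in\U.$ By \eqref{eq:m}, $V_{\al_l}(\so_i)\to\frac12-u(s^i).$ For an eventually constant sequence $\ba,$ write
\[
F_\al(x,\ba)=\lambda\sum_{t\ge1}\al^{t-1}\Pb(\tau>t,\,s_t\in\sG)-\sum_{t\ge1}\al^{t-1}\Pb(\tau>t,\,s_t\in\sB)+\E\,\al^\tau V_\al(s_\tau).
\]
The probabilities in the first sum are eventually constant, the second sum is monotone in $\al,$ and bounded convergence applies to the last term. So $F_{\al_l}(x,\ba)$ has a limit in $[-\infty,\infty)$ that depends on $\{\al_l\}$ only through $u(s^1),\dots,u(s^k).$ By \eqref{eq:renewal} and \eqref{eq:trunc}, $V_\al(x)$ is within $3\cdot2^{-n}$ of the maximum of $F_\al(x,\ba)$ over a finite set of such sequences, and this set does not depend on $\al.$ Since $n$ is arbitrary, $\lim_lv_{\al_l}(x)$ is determined by $u(s^1),\dots,u(s^k)$ for $x\in\X_0.$ The discounted optimality equation extends this to all $x\in\X,$ because each $q(\,\cdot\,|x,a)$ has finite support in $\X_0.$ Together with \eqref{eq:m}, this proves (iii).
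\end{proof}

The second construction provides series with prescribed minima. For a counter machine and for all sufficiently large $n,$ let
\[
t(n):=\max\{t:t(t+3)/2\le n\},\qquad m(n):=\max\{m:t_m\le t(n)\}.
\]
The sequence $m(n)$ is nondecreasing and takes every positive integer value, and $\ln n=2\ln t(n)+O(1).$ An \emph{output function} $\Omega(r,p)$ of nonnegative integers $r_1,\dots,r_d,p$ is a sum of two terms of the form $c_0c_1^{r_1}\cdots c_d^{r_d}c_{d+1}^{\,p}$ with positive constants.

\begin{lemma}\label{lem:machine}
Consider a counter machine and an output function $\Omega\ge\frac1{16}$ such that
\[
\Omega_m:=\min_{p=0,\dots,t_m}\Omega(r(t_m),p)\le1,\qquad m=1,2,\dots.
\]
There is a series $\beta\ge\frac1{16}$ with $\min_{|\bw|=n}\beta(\bw)=\Omega_{m(n)}$ whenever $t(n)\ge t_1.$ Its alphabet and its dimension $J$ depend only on the machine. If the constants in $\Omega$ are rational, then the weights are rational and can be computed from the machine and $\Omega.$
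\end{lemma}

\begin{proof}
The alphabet consists of the control states, the vectors in $\{0,1\}^{d+1},$ and a blank. Consider words
\begin{equation}\label{eq:word}
\bw_1e_1\bw_2e_2\dots\bw_te_t,
\end{equation}
where $e_i\in E$ and each $\bw_i$ is a word over $\{0,1\}^{d+1}.$ Let $R_0(i):=|\bw_i|.$ For $1\le j\le d+1,$ let $R_j(i)$ be the number of letters of $\bw_i$ whose $j$th coordinate is 1. Put $R_j(0):=0,$ and let $e_0$ be the initial control state. Given $e_{i-1}$ and the set $\{j\in\{1,\dots,d\}:R_j(i-1)=0\},$ the machine prescribes a next control state and increments $\Delta_1(i),\dots,\Delta_d(i).$ Put $\Delta_0(i):=1.$

Take the words \eqref{eq:word} in which every $e_i$ is the prescribed control state and at least one of $e_1,\dots,e_t$ is the print state. Insert at most one blank after each letter of $\bw_te_t,$ in all possible ways. The resulting language $\mathcal L$ is regular. For $\bw\in\mathcal L$ define
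\[
\Lambda_j(i):=R_j(i)-R_j(i-1)-\Delta_j(i),\qquad\chi(\bw):=\prod_{i=1}^t\prod_{j=0}^d\frac{32^{\Lambda_j(i)}+32^{-\Lambda_j(i)}}2 .
\]
Call $\bw\in\mathcal L$ \emph{correct} if $\Lambda_j(i)=0$ for all $1\le i\le t$ and $0\le j\le d.$ Then $\chi=1$ on correct words, and $\chi\ge16$ on the other words in $\mathcal L.$

The function $\chi$ agrees on $\mathcal L$ with a series. Indeed, expanding the product gives
\[
\chi(\bw)=\sum_{\xi(1),\dots,\xi(t)\in\{-1,1\}^{d+1}}\ \prod_{i=1}^t\prod_{j=0}^d 32^{(\xi_j(i)-\xi_j(i+1))R_j(i)}\cdot\frac{32^{-\xi_j(i)\Delta_j(i)}}{2},
\]
where $\xi(t+1):=0.$ While reading $\bw_i,$ an automaton stores $\xi(i),$ $\xi(i+1),$ $\Delta(i),$ and the set of coordinates in which it has seen a 1 in $\bw_i.$ Each letter of $\bw_i$ contributes its share of the first factors. On reading $e_i,$ the automaton applies the second factors. If $\xi(i+1)\ne0,$ it then computes $\Delta(i+1)$ and guesses $\xi(i+2)\in\{-1,1\}^{d+1}\cup\{0\}.$ Otherwise it enters its only accepting state, in which it can read only blanks. Blanks have weight 1 and do not change its state.

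Let $i^*$ be the last index for which $e_{i^*}$ is the print state, and put
\[
\omega(\bw):=\Omega(R_1(i^*),\dots,R_d(i^*),R_{d+1}(i^*)).
\]
This function also agrees on $\mathcal L$ with a series. The automaton chooses one of the two terms of $\Omega,$ guesses $i^*,$ multiplies the corresponding constants while reading $\bw_{i^*},$ and verifies its guess.

Thus the function $\beta$ equal to $\chi\omega$ on $\mathcal L$ and to 1 outside $\mathcal L$ is a series, with the stated dependence on the data. It is at least 1 on all words that are not correct. By induction on $i,$ a correct word has $|\bw_i|=i$ and records the true control state and counters at each time $i\le t.$ Conversely, since $r_j(i)\le i,$ such words exist for every $t\ge t_1,$ and their $(d+1)$st coordinates are arbitrary. With blanks, their lengths are exactly the integers from $t(t+3)/2$ to $(t+1)(t+4)/2-1.$ So the correct words of length $n$ have $t=t(n)$ and $i^*=t_{m(n)},$ and the minimum of $\beta$ over them is $\Omega_{m(n)}\le1.$
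\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Multiplying all costs by a positive number multiplies $u_\al$ by this number. So we may assume that $\gamma$ takes values in $[0,\frac14]^k.$

Fix a counter machine that repeatedly prints and then multiplies its first counter by the next integer, so that $r_1(t_m)=m!.$ Multiplying $m!$ by $m+1$ by repeated addition takes $O((m+1)!)$ steps. Hence $m!\le t_m\le D\,m!$ for a constant $D.$ The numbers $\ell_m:=\sqrt{2\ln t_m}$ therefore satisfy $\ell_{m+1}-\ell_m=O(\ln m/\sqrt m\,)\to0.$ Since $t_{m(n)}\le t(n)<t_{m(n)+1},$
\begin{equation}\label{eq:scale}
\ell_{m(n)}=\sqrt{\ln n}+o(1).
\end{equation}

Fix $i.$ We store the function $\gamma_i$ in one real number. Since $\frac1{16}\cosh(\ln10)>\frac9{32},$ there are $\delta_m\in[0,\frac12]$ with
\[
\tfrac1{16}\cosh(\delta_m\ln100)=\Phi\big(\tfrac12-\gamma_i(\ell_m)\big).
\]
Let
\[
\theta:=\sum_{m=1}^\infty\frac{\lfloor(m+1)\delta_m\rfloor}{(m+1)!},\qquad\Omega(r,p):=\frac{100^{\theta r_1-p}+100^{p-\theta r_1}}{32}\ge\frac1{16}.
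\]
We have $\lfloor(m+1)\delta_m\rfloor\le m$ and $\sum_{l\ge m}l/(l+1)!=1/m!.$ Thus $\theta\in[0,1],$ and $m!\,\theta-\delta_m$ is within $1/(m+1)$ of an integer. So the distance $\|m!\,\theta\|$ from $m!\,\theta$ to the nearest integer is $\delta_m+o(1).$ This nearest integer lies in $[0,t_m],$ and therefore
\[
\Omega_m=\tfrac1{16}\cosh(\|m!\,\theta\|\ln100)=\Phi\big(\tfrac12-\gamma_i(\ell_m)\big)+o(1),\qquad\Omega_m\le1.
\]
Let $\beta_i$ be the series given by Lemma~\ref{lem:machine}. By \eqref{eq:scale} and the uniform continuity of $\gamma,$
\[
\mu_i(n)=\Phi\big(\tfrac12-\gamma_i(\sqrt{\ln n}\,)\big)+o(1),
\]
and \eqref{eq:slow} holds. Lemma~\ref{lem:pomdp} gives Assumption~B, formula \eqref{eq:curve}, and the last claim of the theorem for $\mathcal P(\beta_1,\dots,\beta_k).$ The machine does not depend on $\gamma$ or $k,$ so neither does the number of states in a block.
\end{proof}

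\begin{proof}[Proof of Corollary~\ref{cor:real}]
By \eqref{eq:lip} and Assumption~B, $\al\mapsto(u_\al(x_1),\dots,u_\al(x_k))$ is a bounded continuous curve in $[0,\infty)^k.$ Its set of limit points is a decreasing intersection of nonempty compact connected sets, and so it has the same three properties.

Conversely, let $K$ be such a set, and fix a point of $K.$ For each $m$ there is a finite $1/m$-dense sequence in $K$ that starts and ends at this point and has steps of length at most $1/m.$ Concatenate these sequences and interpolate linearly, spending unit time on each step. This gives a bounded Lipschitz curve $\gamma$ whose set of limit points is $K.$ Apply Theorem~\ref{thm:curve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
For necessity, define $\al_m$ by $1/(1-\al_m)=1+\frac12+\dots+\frac1m,$ and compute a nonnegative rational vector $z_m$ within $1/m$ of $(u_{\al_m}(x_1),\dots,u_{\al_m}(x_k)).$ By \eqref{eq:lip}, the oscillation of $u_\al$ over $\al\in[\al_m,\al_{m+1}]$ tends to zero. So $\{z_m\}$ has the required properties.

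For sufficiency, after rescaling by a rational factor we may assume that $z_m\in[0,\frac14]^k$ for all $m\ge1.$ The numbers $2^p3^{-p'}$ are dense in $[0,\infty).$ By exhaustive search, a counter machine can therefore produce counter values with
\[
\Big|\tfrac1{16}+2^{r_{2i-1}(t_m)}3^{-r_{2i}(t_m)}-\Phi\big(\tfrac12-z_{m,i}\big)\Big|<2^{-m},\qquad i=1,\dots,k,\quad m\ge1.
\]
We slow this machine down. Add a clock counter that increases by one at each of its steps. Before each print, pause the machine and double the clock with the help of one more counter. Doubling a value $\nu\ge1$ takes $O(\nu)$ steps. Hence the clock values $\nu_m$ at the new print times $t_m$ satisfy $\nu_{m+1}\ge2\nu_m$ and $\nu_m\le t_m\le D\nu_m$ for a constant $D.$ Consequently, $m(n')-m(n)$ is bounded whenever $n'/n\ge1$ is bounded.

Apply Lemma~\ref{lem:machine} to the slowed machine and to each output function $\frac1{16}+2^{r_{2i-1}}3^{-r_{2i}},$ whose values at the print times are at most $\frac9{32}+\frac12<1.$ We obtain series $\beta_i$ with rational weights and
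\[
\mu_i(n)=\Phi\big(\tfrac12-z_{m(n),i}\big)+o(1).
\]
Condition \eqref{eq:slow} holds because $|z_{m+1}-z_m|\to0.$ By Lemma~\ref{lem:pomdp}, the rational POMDP $\mathcal P(\beta_1,\dots,\beta_k)$ satisfies Assumption~B and
\[
(u_\al(s^1),\dots,u_\al(s^k))=z_{m(n_\al)}+o(1).
\]
As $\al\uparrow1,$ the index $m(n_\al)$ increases through all sufficiently large integers. Therefore $\U(s^1,\dots,s^k)=K.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
A nonstrict inequality between computable real numbers is expressed by one universal quantifier. By Lemma~\ref{lem:basic} and \eqref{eq:lip}, Assumption~B states that there is an integer $D$ with $u_\al(x)\le D$ for all rational $\al$ and $x.$ This has the form $\exists\forall.$ Under Assumption~B, independence of the sequence states that, for all rational $x$ and $\ee>0,$ there is a rational $\al_0<1$ with $|u_\al(x)-u_{\al'}(x)|\le\ee$ for all rational $\al,\al'\in(\al_0,1).$ This has the form $\forall\exists\forall.$ So the set in question is $\Pi^0_3.$

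Finiteness of computably enumerable sets is complete for $\exists\forall$ formulas \cite[Chapter~IV]{So}. Hence every $\Pi^0_3$ set can be written as
\[
Q=\{e:\ \text{for every }i\ge1\text{ the set }\{j\ge1:R(e,i,j)\}\text{ is finite}\}
\]
with a decidable predicate $R.$ Given $e,$ we build a sequence $z_m\in[0,\frac14]$ by going through all pairs $(i,j).$ If $R(e,i,j)$ fails, append 0. If it holds, append the numbers going from 0 up to $1/(4i)$ and back to 0 in steps of $1/(4ij).$ Then $|z_{m+1}-z_m|\to0.$ If $e\in Q,$ then $z_m\to0.$ If $e\notin Q,$ then both 0 and some $1/(4i)$ are limit points.

The proof of Theorem~\ref{thm:rational} with $k=1$ effectively converts a program for this sequence into a rational POMDP with two actions, two observations, and $u_\al\le5.$ Its set $\U(s^1)$ is a singleton if and only if $e\in Q.$ By Lemma~\ref{lem:pomdp}(iii), $\U$ is a singleton if and only if $\U(s^1)$ is.
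\end{proof}

We remark that the policies defined by ACOE~\eqref{eq:acoe} can also depend on the sequence. Take the rational POMDP constructed above for the segment joining $(0,\frac14)$ and $(\frac14,0).$ Add a hidden state from which actions 0 and 1 lead at no cost to $s^1$ and $s^2,$ respectively. This preserves Assumption~B and does not change $m_\al.$ At the new state, the minimum in \eqref{eq:acoe} is attained only by action 0 for one function in $\U,$ and only by action 1 for another.

The POMDPs above have many hidden states. The following example, whose beliefs move as those of one player in \cite{Zi}, shows that two hidden states suffice for dependence on the sequence.

\begin{example}\label{ex:two}
Let $\St=\A=\Y=\{0,1\}.$ Action 0 keeps the hidden state $s$ unchanged, produces observation 0, and costs $s.$ Action 1 costs $2-3s,$ and a fair coin is tossed. On tails, the next state and the observation are both 1. On heads, the observation is 0, state 0 is unchanged, and state 1 changes to 0 with probability $\frac12.$ If $x\in[0,1]$ is the probability of state 1, then
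\[
c(x,0)=x,\quad q(\,\cdot\,|x,0)=\delta_x,\qquad c(x,1)=2-3x,\quad q(\,\cdot\,|x,1)=\tfrac12\delta_{x/2}+\tfrac12\delta_1 .
\]
Using action 1 forever costs $\bar v_\al(x)=(8-12x)/(4-\al),$ and the discounted Bellman operator does not decrease the function $-4x.$ So $-4x\le v_\al(x)\le\bar v_\al(x)\le\frac83,$ and Assumption~B holds. Also $v_\al(0)=0$ and $v_\al(1)<0.$ Hence $u_\al(0)=-v_\al(1).$

Starting from $x=1,$ a nonrandomized stationary policy either uses action 1 forever, or uses it until the belief reaches some $2^{-n}$ and then uses action 0 forever. This belief is reached at the time $\tau_n$ at which the first run of $n$ heads is completed, and
\[
\E\al^{\tau_n}=\frac{(\al/2)^n(1-\al/2)}{\lambda+(\al/2)^{n+1}}.
\]
Since some nonrandomized stationary policy is discount-optimal,
\[
u_\al(0)=-\bar v_\al(1)+\sup_{n\ge0}\ \E\al^{\tau_n}\Big(\bar v_\al(2^{-n})-\frac{2^{-n}}\lambda\Big).
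\]
Put $z:=2^{-n}/\lambda.$ The terms with $z\ge3$ are negative, and the terms with $z\le\ee$ are at most $3\ee.$ For $\ee\le z\le3$ we have $n\to\infty$ and $\al^n\to1$ uniformly as $\al\uparrow1.$ Therefore
\[
u_\al(0)=\frac43+\max_{n\in\mathbb Z}\varphi\Big(\frac{2^{-n}}{1-\al}\Big)+o(1),\qquad\varphi(z):=\frac{z(\frac83-z)}{2+z}.
\]
The function $\varphi$ is concave on $[0,\infty).$ Its values at $\frac12,1,2$ are $\frac{13}{30},\frac59,\frac13,$ and its values at $\frac23,\frac43,\frac83$ are $\frac12,\frac8{15},0.$ By Lemma~\ref{lem:basic}, the function \eqref{eq:u} satisfies
\[
u(0)=\tfrac{17}9\quad\text{for }\al_n=1-2^{-n},\qquad u(0)=\tfrac{28}{15}\quad\text{for }\al_n=1-\tfrac34\,2^{-n}.
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{BR} J. Berstel, C. Reutenauer, \emph{Noncommutative Rational Series with Applications}, Cambridge University Press, 2011.

\bibitem{Bl} D. Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33 (1962), 719--726.

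\bibitem{CL} A. Condon, R.J. Lipton, On the complexity of space bounded interactive proofs, Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989, 462--467.

\bibitem{DFIZ} A. Davini, A. Fathi, R. Iturriaga, M. Zavidovique, Convergence of the solutions of the discounted equation: the discrete case, Math. Z. 284 (2016), 1021--1034.

\bibitem{FK} E.A. Feinberg, P.O. Kasyanov, MDPs with setwise continuous transition probabilities, Oper. Res. Lett. 49 (2021), 734--740.

\bibitem{FKL} E.A. Feinberg, P.O. Kasyanov, Y. Liang, Fatou's lemma in its classic form and Lebesgue's convergence theorems for varying measures with applications to MDPs, arXiv:1902.01525.

\bibitem{FKP} E.A. Feinberg, P.O. Kasyanov, L.S. Paliichuk, Average-cost MDPs with infinite state and action sets: new sufficient conditions for optimality inequalities and equations, arXiv:2412.01594.

\bibitem{FKZ} E.A. Feinberg, P.O. Kasyanov, N.V. Zadoianchuk, Average cost Markov decision processes with weakly continuous transition probabilities, Math. Oper. Res. 37 (2012), 591--607.

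\bibitem{FAM} E. Fern\'andez-Gaucherand, A. Arapostathis, S.I. Marcus, Remarks on the existence of solutions to the average cost optimality equation in Markov decision processes, Systems Control Lett. 15 (1990), 425--432.

\bibitem{Fr} R. Freivalds, Probabilistic two-way machines, Lecture Notes in Computer Science 118, Springer, 1981, 33--45.

\bibitem{GST} L. Gayral, M. Sablik, S. Taati, Characterisation of the set of ground states of uniformly chaotic finite-range lattice models, arXiv:2302.07326.

\bibitem{HS} B. Hellouin de Menibus, M. Sablik, Characterization of sets of limit measures of a cellular automaton iterated on a random configuration, Ergodic Theory Dynam. Systems 38 (2018), 601--650.

\bibitem{Hsu} S.-P. Hsu, Coupled projective accessibility for average-cost POMDPs, arXiv:2612.09528.

\bibitem{HCA} S.-P. Hsu, D.-M. Chuang, A. Arapostathis, On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion, Systems Control Lett. 55 (2006), 165--173.

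\bibitem{MHC} O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003), 5--34.

\bibitem{Mi} M.L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{Pl} L.K. Platzman, Optimal infinite-horizon undiscounted control of finite probabilistic systems, SIAM J. Control Optim. 18 (1980), 362--380.

\bibitem{RSV} D. Rosenberg, E. Solan, N. Vieille, Blackwell optimality in Markov decision processes with partial observation, Ann. Statist. 30 (2002), 1178--1193.

\bibitem{Sch} M. Sch\"al, Average optimality in dynamic programming with general state space, Math. Oper. Res. 18 (1993), 163--172.

\bibitem{So} R.I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.

\bibitem{Zi} B. Ziliotto, Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$, Ann. Probab. 44 (2016), 1107--1133.

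\end{thebibliography}

\end{document}
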